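# Deep Gated Networks with Fair Random Gates: A depth barrier for every decoupled initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Singh used deep gated networks with fixed random gates to explain why depth first helps and then hurts training. Their analysis concerns i.i.d. weights, and leaves open whether better weights could remove the harm. We show that they cannot, as far as the Gram matrix at initialisation is concerned.

Let the network have width $w$, depth $d$ and $n\ge w$ examples, with i.i.d. gates that are on with probability at most $\frac12$. For **every** initialisation independent of the gates, the expected ratio of the mean eigenvalue of the neural tangent Gram matrix to its largest eigenvalue is at most $C\exp(-c\min\{\sqrt{d\log w/w},\log w\})$. For fair gates, identical inputs, $w\le n\le w^{5/4}$ and $5\le d\le w\log w$, explicit weights attain this bound up to the constants. On these data the largest depth that permits a bounded condition number is therefore $\Theta(w/\log w)$.

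The proof rests on a variance lower bound for products of arbitrary matrices and random gates. The bound cannot hold layer by layer, because suitable weights suppress the fluctuations for a while. We show that doing so raises a von Neumann entropy which cannot exceed $\log w$.

## 1 Introduction

Fix a dataset $(x_s,y_s)_{s=1}^n\in\mathbb R^{d_{in}}\times\mathbb R$ and a network $\hat y_\Theta$. To first order around the initialisation $\Theta_0$, gradient descent on the squared loss moves the error $e_t\in\mathbb R^n$ by
$$e_{t+1}=e_t-\alpha K_0e_t,\qquad K_0(s,s')=\langle\nabla_\Theta\hat y_{\Theta_0}(x_s),\nabla_\Theta\hat y_{\Theta_0}(x_{s'})\rangle. \tag{1}$$
Let $\rho_{\max}$ and $\rho_{\min}$ be the extreme eigenvalues of the Gram matrix $K_0$. We measure its spectrum by
$$\kappa(K_0)=\frac{\rho_{\max}}{\rho_{\min}},\qquad \bar\rho(K_0)=\frac{\operatorname{tr}K_0}{n\rho_{\max}}\ge\frac1{\kappa(K_0)}.$$
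We set $\kappa=\infty$ for singular matrices and $\bar\rho(0)=0$. A small $\bar\rho$ means that most eigen-directions are learnt slowly.

Throughout, $[n]=\{1,\dots,n\}$, logarithms are natural, $w,d\ge2$, and $c,C>0$ are absolute constants that may change from line to line.

**Deep gated networks (DGNs):** We use the model of Lakshminarayanan and Singh [1].

| Quantity | Definition, for $l\in[d-1]$ |
|---|---|
| Input | $z_s(0)=x_s$ |
| Pre-activation | $q_s(l)=\Theta(l)^\top z_s(l-1)\in\mathbb R^w$ |
| Layer output | $z_s(l)=q_s(l)\odot G_s(l)$ |
| Network output | $\hat y_\Theta(x_s)=\Theta(d)^\top z_s(d-1)$ |

Under *fixed random gating*, the gates $G_s(l,i)$ are drawn i.i.d. from $Ber(\mu)$ and frozen. An initialisation is *decoupled* if it is independent of the gates.

**The depth phenomena:** In [1] the weights are i.i.d. symmetric Bernoulli. Its Experiment 1 takes $x_s=1$ for all $s$, and is run with $\mu=\frac12$. The off-diagonal entries of $\mathbb E K_0$ are then $\mu^{d-1}$ times the diagonal ones, so depth whitens the data. The harm of large depth is attributed to an upper bound on the variance of $K_0$ that grows with $d$.

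**The question:** Is the harm caused by the gates, or by the choice of i.i.d. weights? When all gates are on, orthogonal weights make the width needed for efficient training independent of depth [7]. With random gates one could also try redundant or error-correcting weights. We obtain the following answers.

**Result I (A barrier for all weights):** For $\mu\le\frac12$, $n\ge w$, any inputs and any decoupled initialisation,
$$\mathbb E\,\bar\rho(K_0)\le C\exp\Big(-c\min\Big\{\sqrt{\tfrac{d\log w}{w}},\ \log w\Big\}\Big)$$
(Theorem 3.2). The weights may be deterministic or data-dependent, with any rank and scale.

**Result II (The barrier is attained):** In the setting of Experiment 1, with $w$ even, $n\le w^{5/4}$ and $5\le d\le w\log w$, explicit weights give $\log\kappa(K_0)\le16\sqrt{d\log w/w}+o(1)$ with high probability (Theorem 3.4).

**Result III (Fluctuations can only be postponed):** After $L\ge2$ layers of fair gates, the squared norm of a signal has relative variance at least $cLw^{-1-128/L}$, whatever the weights (Theorem 2.4). For suitable widths there are weights achieving $O(Lw^{-1-1/L})$ (Proposition 2.2). So the familiar order $L/w$ can be beaten when $L\ll\log w$, and cannot be beaten when $L\gtrsim\log w$.

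**Scope:** The results concern independent gates and the Gram matrix at initialisation. They do not cover $\mu>\frac12$, gates computed by a ReLU network, or training beyond (1). The constants in the lower bounds are very small, so only the orders of growth are meaningful.

**Organisation:** Section 2 treats one signal, and Section 3 treats the spectrum of $K_0$. All proofs are in the appendix.

## 2 Deep Information Propagation with Arbitrary Weights

**Assumption 1.** The gates $G_s(l,i)$ are i.i.d. $Ber(\mu)$ with $0<\mu\le\frac12$.

**Assumption 2.** $\Theta_0$ is independent of the gates. Its law is otherwise arbitrary.

**Definition (Energy).** Let $\xi_1,\dots,\xi_L$ be independent and uniform on $\{\pm1\}^w$. Fix $q_1\in\mathbb R^w$ and $W_2,\dots,W_L\in\mathbb R^{w\times w}$, and put
$$z_l=(\mathbf 1+\xi_l)\odot q_l,\qquad q_{l+1}=W_{l+1}z_l.$$
An *energy of length $L$* is a variable $F=z_L^\top Bz_L$, where the matrix $B\succeq0$ takes finitely many values and is independent of the signs.

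The squared output norm of a deep linear network under dropout of rate $\frac12$ is an example. We will use three immediate properties.

1. Averaging over $B$ gives an energy.
2. An energy is also an energy of any smaller length, since later layers can be absorbed into $B$.
3. Given its first $k$ layers, it is an energy of length $L-k$.

**Lemma 2.1.** *Under Assumptions 1 and 2, write each gate as a product of independent $Ber(2\mu)$ and $Ber(\frac12)$ factors. Given $\Theta_0$ and the first factors, the entries $K_0(s,s)$, $s\in[n]$, are independent. Each is a sum of two energies of length $\lfloor d/2\rfloor$.*

**Why is a layer-by-layer argument not enough?** One might expect each layer to add relative variance $\Omega(1/w)$. However, a fair gate minus the average of many other gates is close to $\pm\frac12$, and a sign change preserves norms. Branching makes the remaining errors cancel.

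**Proposition 2.2 (Postponing the fluctuations).** *Let $w=2b^L$ with integers $b\ge2$, $L\ge1$. There is an energy of length $L$ with $\mathbb EF=1$ and $\operatorname{Var}F\le180\,Lw^{-1-1/L}$.*

This network multiplies the number of signals by $b$ in each layer, and soon runs out of nodes. We show that every network with small fluctuations spreads its signal in a similar way.

**Coherence:** For $X\succeq0$, let $X^\circ$ be its diagonal part, and put
$$S(X)=-\operatorname{tr}(X\log X),\qquad \operatorname{coh}(X)=S(X^\circ)-S(X).$$
The trace is not normalised. For a symmetric $B$ with unit diagonal, define
$$V_B(q)=\sum_jq_j^2(Bq)_j^2+\sum_{i\ne j}B_{ij}^2q_i^2q_j^2 .$$
Up to a constant factor, this is the variance of $z^\top Bz$ for $z=(\mathbf 1+\xi)\odot q$.

**Lemma 2.3 (Small variance forces coherence).** *Let $q=m+U\xi$, where $m\in\mathbb R^w$, $U\in\mathbb R^{w\times w}$ and $\xi$ is uniform on $\{\pm1\}^w$. Let $B$ be symmetric with unit diagonal, and $v=\mathbb EV_B(q)$. For every $\gamma\ge1$,*
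$$\operatorname{coh}(UU^\top)\ge\tfrac1{16}\big(\mathbb E\|q\|^2-4\|m\|^2\big)\log\gamma-35\gamma\sqrt{wv}.$$

The next layer of gates turns this coherence into entropy, and a layer of width $w$ holds entropy at most $\log w$. This gives the main result of the section.

**Theorem 2.4 (Variance for all weights).** *Every energy of length $L\ge2$ satisfies*
$$\operatorname{Var}F\ge c\,L\,w^{-1-128/L}\,(\mathbb EF)^2 .$$

**Corollary 2.5.** *Under Assumptions 1 and 2, $\mathbb E[K_0(s,s)^2]\ge\frac15e^{cd/w}\,(\mathbb EK_0(s,s))^2$ for every $s$.*

The expectations in the corollary are over both gates and weights.

## 3 The Spectrum of the Gram Matrix

**From variance to typical values:** A large second moment could come from events too rare to occur in the dataset. In that case all $n$ diagonal entries might still be nearly equal. The next lemma excludes this by separating typical values from an upper quantile. Write
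$$\Delta(L)=\min\big\{\sqrt{L\log w/w},\ \log w\big\}.$$

**Lemma 3.1.** *If an energy $F$ of length $L$ satisfies $\mathbb P(F>1)\le w^{-0.9}$, then $\mathbb E\min\{F,1\}\le Ce^{-c\Delta(L)}$.*

**Theorem 3.2 (Depth barrier).** *Under Assumptions 1 and 2, for any $n\ge w$ and any fixed inputs,*
$$\mathbb E\,\frac1{\kappa(K_0)}\le\mathbb E\,\bar\rho(K_0)\le Ce^{-c\Delta(d)}.$$

**Corollary 3.3 (Linearised training).** *In the setting of Theorem 3.2, let the labels be i.i.d. with variance $1$, independent of the gates and of $\Theta_0$. Let $\alpha>0$ be a function of $K_0$ with $\alpha\rho_{\max}\le2$. Then (1) satisfies*
$$\tfrac1n\,\mathbb E\|e_t\|^2\ge1-Cte^{-c\Delta(d)}.$$

**Can the barrier be improved?** The cap at $\log w$ is necessary when $n$ is polynomial in $w$, because $\bar\rho(K_0)\ge1/n$ whenever $K_0\ne0$. Below the cap, the bound is attained on the data of Experiment 1.

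**Theorem 3.4 (Matching example).** *Let $\mu=\frac12$, $x_s=1$ for all $s$, $w$ even, $n\le w^{5/4}$ and $5\le d\le w\log w$. There are deterministic weights in $\{0,\pm1\}$ such that, with probability $1-o(1)$ as $w\to\infty$,*
$$\kappa(K_0)\le(1+o(1))\exp\big(16\sqrt{d\log w/w}\big).$$

**The critical depth:** Take fair gates and these data, with $w\le n\le w^{5/4}$, $d\ge5$ and even $w\to\infty$. By the two theorems, some decoupled initialisation keeps $\kappa(K_0)$ bounded with probability tending to one **if and only if $d=O(w/\log w)$**.

## 4 Related Work

Fiat, Malach and Shalev-Shwartz [3] decoupled gates from weights. The deep model and the question studied here come from [1]. Its sequel [2] identifies the infinite-width Gram matrix for Bernoulli weights.

The closest results are those of Hanin and Nica. For Bernoulli gates and matrices with i.i.d. symmetric entries, they prove that the squared norm is approximately log-normal, with log-variance about $(3/\mu-1)d/w$ [4]. For ReLU networks with i.i.d. weights, they show that the normalised second moment of $K_0(s,s)$ is exponential in $d/w$ [5]. Their law already suggests the scale $\sqrt{d\log n/w}$ for i.i.d. weights. ReLU networks with random orthogonal weights also degrade with depth [6, 8], and Haas et al. [9] compute Lyapunov exponents for Gaussian weights with Bernoulli gates.

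Each of these works analyses a specified family of random weights. Theorems 2.4 and 3.2 bound the optimum over all weights, and we know of no earlier result that does so. Proposition 2.2 shows that this optimum can be polynomially smaller than the value for i.i.d. weights.

Looks-linear initialisations [10, 11] give exact isometry in ReLU networks. There the gates depend on the weights and come in complementary pairs, so our assumptions do not apply.

The functional $\operatorname{coh}$ is the relative entropy of coherence of [12]. Limiting depth by an entropy budget is an idea from noisy reversible computation [13]. In that setting the noise produces entropy automatically. Here the matrices may be singular, and entropy production has to be deduced from small variance.

## 5 Conclusion

For DGNs with i.i.d. gates that are on with probability at most $\frac12$, we showed the following.

(i) With $n\ge w$ examples, every decoupled initialisation has a degenerating spectrum once $d\gg w/\log w$.

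(ii) For fair gates, identical inputs and $w\le n\le w^{5/4}$, this order of depth is optimal.

(iii) For fair gates, designed weights can beat relative variance $L/w$ by an unbounded factor, but only over $o(\log w)$ layers.

The case $\frac12<\mu<1$ remains open, as does the sharp constant in the exponent $\Theta(1/L)$ of Theorem 2.4.

# Appendix

## A Tools

For $X\succeq0$ and $Y\succ0$, let $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$. We use the following published results.

* **Trace inequalities [14].** $S$ is concave, and does not decrease when off-diagonal blocks are deleted. The logarithm is operator monotone. Klein's inequality states $D(X\|Y)\ge\operatorname{tr}X-\operatorname{tr}Y$. The Golden–Thompson inequality states $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric $M,N$.
* **Burkholder's inequality [15].** Let a real martingale have final value $M$, and let $[M]=M_0^2+\sum_k(M_k-M_{k-1})^2$. Then $\mathbb E|M|^p\le(p-1)^p\,\mathbb E\big([M]^{p/2}\big)$ for $p\ge2$.
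* **Hypercontractivity [16].** A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$.

**Lemma A.1.** *Let $X,Y\succeq0$ have the same size, at most $w$, and let $\gamma\ge1$.*

(a) $S(X)+S(Y)-(\log2)\operatorname{tr}(X+Y)\le S(X+Y)\le S(X)+S(Y)$.

(b) *$\operatorname{coh}(X)\ge0$, and $\operatorname{coh}(X)$ is at least the sum of the coherences of any disjoint principal blocks. Also, $\operatorname{coh}(X+Y)\ge\operatorname{coh}(Y)-(\log2)\operatorname{tr}(X+Y)$.*

(c) $\operatorname{coh}(X)\le1+w\sum_{i\ne j}X_{ij}^2$.

(d) $\operatorname{coh}(X)\ge2(\operatorname{tr}X)\log\gamma-2\gamma\operatorname{tr}\big(X^{1/2}(X^\circ)^{1/2}\big)$.

(e) *If $0\preceq\Pi\preceq I$, then $\operatorname{coh}(X)\ge\operatorname{tr}(\Pi X)\log\gamma-\gamma\operatorname{tr}(\Pi X^\circ)$.*

*Proof.* The lower bound in (a) is concavity applied to $2X$ and $2Y$. The upper bound follows from operator monotonicity. Part (b) follows from block deletion and (a).

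For the rest, delete zero rows and columns, so that $\operatorname{coh}(X)=D(X\|X^\circ)$. If $x_i,y_j$ are the eigenvalues of $X$ and of $Y\succ0$, and $\pi_{ij}$ are the squared inner products of their eigenvectors, then
$$D(X\|Y)=\sum_{i,j}\pi_{ij}x_i\log(x_i/y_j).$$

For (c), take $Y=X^\circ+I/w$. Then
$$\operatorname{coh}(X)-D(X\|Y)=\sum_jX_{jj}\log\Big(1+\frac1{wX_{jj}}\Big)\le1.$$
Since $\log t\le t-1$, we also have $D(X\|Y)\le\operatorname{tr}(X^2Y^{-1})-\operatorname{tr}X\le w\sum_{i\ne j}X_{ij}^2$.

For (d), take $Y=X^\circ$ and use $\log t\ge2\log\gamma-2\gamma/\sqrt t$.

For (e), let $Z=I+\gamma\Pi$. Klein's inequality with $Y=e^{\log X^\circ+\log Z}$, followed by Golden–Thompson, gives
$$\operatorname{coh}(X)-\operatorname{tr}(X\log Z)\ge\operatorname{tr}X-\operatorname{tr}(X^\circ Z)=-\gamma\operatorname{tr}(\Pi X^\circ).$$
Scalar concavity gives $\log Z\succeq\Pi\log(1+\gamma)$, which finishes the proof. ∎

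**Lemma A.2.** *A martingale on a finite probability space satisfies*
$$\mathbb E(M^2\log M^2)\le\mathbb E([M]\log[M])+4\,\mathbb EM^2 .$$

*Proof.* Burkholder's inequality is an equality at $p=2$. Compare the right derivatives of its two sides there, as in Gross's passage from norm inequalities to entropy inequalities. ∎

Two sums of signs can have disjoint supports, as $\xi(1)+\xi(2)$ and $\xi(1)-\xi(2)$ do. The next lemma confines this effect to large coefficients. We write $y_E$ for $y$ with the coordinates outside $E$ set to zero.

**Lemma A.3.** *Let $\|x\|=1$, $E=\{a:x_a^2>\frac14\}$ and $\Gamma=\mathbb E\langle x,\xi\rangle^2\langle y,\xi\rangle^2$. Then*
$$\|y_{E^c}\|\le2\sqrt\Gamma,\qquad |\langle x_E,y\rangle|\,\|y\|\le5\sqrt\Gamma\,\|y_E\|.$$

*Proof.* Expanding gives $\Gamma=2\langle x,y\rangle^2+\sum_a(1-2x_a^2)y_a^2$. If all $x_a^2\le\frac12$, the first claim follows.

Otherwise, say $x_1^2=1-\eta$ with $\eta<\frac12$. Put $t=\sum_{a\ne1}x_ay_a$, so that $t^2\le\eta\sum_{a\ne1}y_a^2$. Minimising over $y_1$ gives
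$$\Gamma=y_1^2+4x_1y_1t+2t^2+\sum_{a\ne1}(1-2x_a^2)y_a^2\ \ge\ \sum_{a\ne1}\big(1-2x_a^2-2\eta(1-2\eta)\big)y_a^2 .$$
Every coefficient is at least $(1-2\eta)^2$, because $x_a^2\le\eta$. For $a\notin E$ it is at least $\frac12-\frac14$. This proves the first claim.

Jensen's inequality gives $|\langle x,y\rangle|\le\sqrt\Gamma$. Hence $|\langle x_E,y\rangle|\le\min\{3\sqrt\Gamma,\|y_E\|\}$. Multiply this by $\|y\|\le\|y_E\|+2\sqrt\Gamma$. ∎

## B Results in Section 2

### Proof of Lemma 2.1

Put $\delta_s(d)=1$ and $\delta_s(l)=G_s(l)\odot\big(\Theta_0(l+1)\delta_s(l+1)\big)$. The chain rule gives
$$K_0(s,s')=\sum_{l=1}^d\langle z_s(l-1),z_{s'}(l-1)\rangle\,\langle\delta_s(l),\delta_{s'}(l)\rangle. \tag{2}$$
For each example, absorb the conditioned factors into the weights. The entry $K_0(s,s)$ then depends only on the fair gates of example $s$, which gives independence.

Take $s'=s$ and $k=\lfloor d/2\rfloor$. The terms with $l>k$ sum to a positive semidefinite form in $z_s(k)$, whose matrix depends only on gates in layers above $k$. This is an energy of length $k$.

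The terms with $l\le k$ sum to a positive semidefinite form in $\delta_s(k)$, whose matrix depends only on gates in layers below $k$. Reading the layers backwards, this is an energy of length $d-k\ge k$. ∎

### Proof of Proposition 2.2

Start with one signal equal to $1$. Layer $l$ receives $b^{l-1}$ signals. Copy each signal $u$ to $b$ main nodes and to $m_l=b^{L-l+1}$ auxiliary nodes. This uses $b^l+b^L\le w$ nodes.

From the output of each main node, subtract the average output of the auxiliary nodes of the same signal. After rescaling, the children of $u$ are
$$\frac{u(\xi_i-\bar\xi)}{\sqrt{b(1+1/m_l)}},\qquad i\in[b],$$
where $\xi_i$ are the main signs and $\bar\xi$ is the average auxiliary sign. Let $F_l$ be the sum of the squared signals after layer $l$. It is a martingale with $F_0=1$, and $F=F_L$ is an energy.

Since $m_l\ge b$,
$$\operatorname{Var}\Big(\frac1b\sum_i(\xi_i-\bar\xi)^2\Big)\le\frac4{bm_l}+\frac2{m_l^2}\le\frac6{bm_l}.$$
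Also $\mathbb E(\xi_i-\bar\xi)^4\le1+6/m_l+3/m_l^2\le(1+1/m_l)^6$. So the expected sum of fourth powers of the signals entering layer $l$ is at most
$$b^{1-l}\prod_{k<l}(1+1/m_k)^4\le e^2b^{1-l}.$$
Different signals use disjoint gates. Hence $\mathbb E(F_l-F_{l-1})^2\le6e^2b^{-L-1}\le180\,w^{-1-1/L}$. Sum over $l$. ∎

### Proof of Lemma 2.3

Multiplying $m$ by an extra independent sign does not change the law of $qq^\top$. We may therefore write $q_j=\langle u_j,\xi\rangle$, where $u_j=(m_j,U_{j1},\dots,U_{jw})$ and coordinates are indexed by $0,\dots,w$. Put
$$R=UU^\top,\qquad u_j'=\sum_iB_{ji}u_i,\qquad N_j(y)=\big(\mathbb E\,q_j^2\langle y,\xi\rangle^2\big)^{1/2}.$$
Then $v=\sum_jN_j(u_j')^2+\sum_i\sum_{j\ne i}B_{ij}^2N_j(u_i)^2$.

**A testing inequality.** Suppose vectors $n_j$, $j\in J$, and nonnegative functions $\theta_j$ satisfy, for all unit vectors $y$,
$$|\langle n_j,y\rangle|\le\theta_j(y)N_j(y),\qquad\sum_{j\in J}\theta_j(y)^2\le\theta^2 .$$
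Since $u_j=u_j'-\sum_{i\ne j}B_{ji}u_i$, two applications of Cauchy–Schwarz give
$$\sum_{j\in J}\langle n_j,u_j\rangle\le\theta\sum_jN_j(u_j')+\theta\sum_i\Big(\sum_{j\ne i}B_{ij}^2N_j(u_i)^2\Big)^{1/2}\le\theta\sqrt{2wv}. \tag{3}$$

**Splitting the rows.** For $u_j\ne0$, let $E_j=\{a:u_j(a)^2>\|u_j\|^2/4\}$. Among these rows, let $J_0$ contain those with $E_j=\emptyset$, and let $J_1$ contain those with $E_j\neq\emptyset$ and $0\notin E_j$. Let $R_0,R_1$ be the corresponding principal blocks of $R$.

Every other row has $\|u_j\|^2\le4m_j^2$. As $R_{jj}=\|u_j\|^2-m_j^2$, we get
$$\operatorname{tr}R_0+\operatorname{tr}R_1\ge\mathbb E\|q\|^2-4\|m\|^2. \tag{4}$$
An empty block contributes zero in what follows.

**Rows without a large coefficient.** Let $U_0$ consist of the rows of $U$ in $J_0$. The polar decomposition gives a matrix $O$ with rows $O_j$ such that $\|O\|\le1$ and $U_0O^\top=R_0^{1/2}$. Take $n_j=\sqrt{R_{jj}}\,(0,O_j)$.

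By Lemma A.3, $N_j(y)\ge\sqrt{R_{jj}}/2$ for unit $y$. So (3) applies with $\theta_j(y)=2|\langle(0,O_j),y\rangle|$ and $\theta=2$. It yields $\operatorname{tr}\big(R_0^{1/2}(R_0^\circ)^{1/2}\big)\le2\sqrt{2wv}$. By Lemma A.1(d),
$$\operatorname{coh}(R_0)\ge2(\operatorname{tr}R_0)\log\gamma-6\gamma\sqrt{wv}. \tag{5}$$

**Rows with a large coefficient.** For $a\in[w]$ let $p_a=\sum_{j\in J_1}U_{ja}^2$. For $j\in J_1$ let
$$t_j=\min_{a\in E_j}|U_{ja}|/\sqrt{p_a}\le1,$$
and let $a(j)$ attain the minimum. Then $\sum_{j\in J_1:\,a\in E_j}t_j^2\le1$ for every $a$.

Take $n_j=t_j(u_j)_{E_j}$. By Lemma A.3, (3) applies with $\theta_j(y)=5t_j\|y_{E_j}\|$ and $\theta=5$. Since $\langle n_j,u_j\rangle\ge t_jR_{jj}/4$, we obtain
$$\sum_{j\in J_1}t_jR_{jj}\le29\sqrt{wv}.$$

Define $f_a\in\mathbb R^{J_1}$ by $f_a(j)=U_{ja}\mathbf 1_{\{a(j)=a\}}$. Let $\Pi=\sum_af_af_a^\top/p_a$, omitting terms with $p_a=0$. The $f_a$ have disjoint supports and $\|f_a\|^2\le p_a$, so $0\preceq\Pi\preceq I$. Moreover,
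$$\operatorname{tr}(\Pi R_1^\circ)=\sum_{j\in J_1}t_j^2R_{jj}\le29\sqrt{wv}.$$
Keeping only column $a$ of $U$ shows $f_a^\top R_1f_a\ge\|f_a\|^4$. Also $\sum_a\|f_a\|^2\ge\frac14\operatorname{tr}R_1$ and $\sum_ap_a=\operatorname{tr}R_1$. By Cauchy–Schwarz,
$$\operatorname{tr}(\Pi R_1)\ge\sum_a\frac{\|f_a\|^4}{p_a}\ge\frac{\operatorname{tr}R_1}{16}.$$
Lemma A.1(e) now gives
$$\operatorname{coh}(R_1)\ge\tfrac1{16}(\operatorname{tr}R_1)\log\gamma-29\gamma\sqrt{wv}. \tag{6}$$
Add (5) and (6), then use (4) and Lemma A.1(b). ∎

### Proof of Theorem 2.4

**Step 1: Normalisation.** Averaging over $B$ preserves the mean and cannot increase the variance, so take $B$ fixed. By continuity and scaling, assume that $B\succ0$, that each $W_l$ is invertible, and that $\mathbb EF=1$.

Define $B_L=B$ and $B_{l-1}=W_l^\top(B_l+B_l^\circ)W_l\succ0$. The Doob martingale of $F$ is
$$F_l=\mathbb E[F\mid\xi_1,\dots,\xi_l]=z_l^\top B_lz_l,\qquad F_0=1.$$
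Diagonal changes of coordinates commute with gates, so we may assume $B_l^\circ=I$. Then $F_{l-1}=q_l^\top(B_l+I)q_l$.

Let $A_l=\operatorname{diag}(q_l)B_l\operatorname{diag}(q_l)$. We have
$$F_l-F_{l-1}=2\xi_l^\top A_l\mathbf 1+\xi_l^\top(A_l-A_l^\circ)\xi_l.$$
Its conditional variance is $4\|A_l\mathbf 1\|^2+2\|A_l-A_l^\circ\|_F^2\ge V_{B_l}(q_l)$. Put $\varepsilon_l^2=w\,\mathbb EV_{B_l}(q_l)$ and $\varepsilon^2=w\operatorname{Var}F/L$. Then
$$\sum_l\varepsilon_l^2\le L\varepsilon^2,\qquad\sum_l\varepsilon_l\le L\varepsilon .$$
Cauchy–Schwarz, applied to $q^\top Bq=\sum_jq_j(Bq)_j$, also gives
$$0\le\mathbb E\,q_l^\top B_lq_l\le\varepsilon_l,\qquad1-\varepsilon_l\le\mathbb E\|q_l\|^2\le1. \tag{7}$$

**Step 2: Quadratic variation.** Define
$$Q_1=q_1q_1^\top,\qquad Q_{l+1}=W_{l+1}\big(Q_l+\operatorname{diag}(q_l)^2\big)W_{l+1}^\top .$$
Unrolling the recursion for $q_l$ gives
$$q_l=W_l\cdots W_2q_1+\sum_{k<l}W_l\cdots W_{k+1}\operatorname{diag}(q_k)\,\xi_k .$$
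Reveal the signs one at a time, layer by layer. The display exhibits $q_l$ as the final value of a vector martingale with quadratic variation $Q_l$, initial term included. Hence $\mathbb EQ_l=\mathbb E\,q_lq_l^\top$. Since $A_l^\circ=\operatorname{diag}(q_l)^2$, Lemma A.2 applied to each coordinate gives
$$\mathbb ES(A_l^\circ)-\mathbb ES(Q_l^\circ)\ge-4\,\mathbb E\|q_l\|^2\ge-4. \tag{8}$$

**Step 3: The entropy budget.** Put $\Phi_0=0$ and
$$\Phi_l=\mathbb E\,S\Big(B_l^{1/2}\big(Q_l+\operatorname{diag}(q_l)^2\big)B_l^{1/2}\Big).$$
The matrix inside has expected trace $\mathbb EF_l=1$. Concavity therefore gives $\Phi_L\le\log w$.

Entropy depends only on nonzero eigenvalues, so the recursions for $B_l$ and $Q_l$ imply
$$\Phi_{l-1}=\mathbb E\,S\big(Q_l^{1/2}(B_l+I)Q_l^{1/2}\big).$$
This also holds for $l=1$, where the matrix has rank one and trace one. By Lemma A.1(a),
$$\Phi_{l-1}\le\mathbb ES(B_l^{1/2}Q_lB_l^{1/2})+\mathbb ES(Q_l),$$
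$$\Phi_l\ge\mathbb ES(B_l^{1/2}Q_lB_l^{1/2})+\mathbb ES(A_l)-\log2 .$$
Lemma A.1(c) gives $\mathbb E\operatorname{coh}(A_l)\le1+\varepsilon_l^2$. Subtracting the two displays and using (8),
$$\Phi_l-\Phi_{l-1}\ge\mathbb E\operatorname{coh}(Q_l)-\varepsilon_l^2-5-\log2. \tag{9}$$

**Step 4: Small variance spends the budget.** For $l\ge2$, condition on $\xi_1,\dots,\xi_{l-2}$. Then $q_l=m+U\xi_{l-1}$, with $m=W_lq_{l-1}$ and $U=W_l\operatorname{diag}(q_{l-1})$. We have $Q_l\succeq UU^\top$ and
$$\|m\|^2\le m^\top(B_l+I)m=q_{l-1}^\top B_{l-1}q_{l-1}.$$
Lemma A.1(b), Lemma 2.3, (7) and Jensen's inequality yield
$$\mathbb E\operatorname{coh}(Q_l)\ge\tfrac1{16}(1-\varepsilon_l-4\varepsilon_{l-1})\log\gamma-35\gamma\varepsilon_l-\log2 .$$
Insert this in (9), use $\operatorname{coh}(Q_1)\ge0$, and sum over $l$. For every $\gamma\ge1$,
$$\log w\ge\tfrac1{16}(L-1-5L\varepsilon)\log\gamma-35\gamma L\varepsilon-L\varepsilon^2-7L .$$

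Letting $\gamma\to\infty$ excludes $\varepsilon=0$. If $\varepsilon>\frac1{20}$, the theorem holds. Otherwise $L-1-5L\varepsilon\ge L/4$, and the choice $\gamma=1/\varepsilon$ gives
$$\log(1/\varepsilon)\le64\Big(43+\frac{\log w}L\Big).$$
Thus $\varepsilon^2\ge c\,w^{-128/L}$, as claimed. ∎

### Proof of Corollary 2.5

Let $F$ be an energy of length $L$, and let $T=\lceil\log w\rceil+1\le w$. Apply Theorem 2.4 conditionally to the Doob martingale of $F$, on consecutive blocks of $T$ layers. For a small enough absolute $c'>0$,
$$\mathbb EF^2\ge(1+cT/w)^{\lfloor L/T\rfloor}(\mathbb EF)^2\ge\tfrac45e^{c'L/w}(\mathbb EF)^2 .$$
One of the two energies in Lemma 2.1 carries at least half of the conditional mean of $K_0(s,s)$. This proves the claim conditionally, and Jensen's inequality removes the conditioning. ∎

## C Results in Section 3

### Proof of Lemma 3.1

By adjusting $C$, assume that $w$ is large and $L\ge w/\log w$. By shortening the energy, assume $L\le w\log w$. Put
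$$T=\Big\lfloor\frac{\log w}{500}\Big\rfloor,\qquad\Lambda=81^T\le w^{0.01},\qquad N=\Big\lfloor\frac LT\Big\rfloor,\qquad p=2\sqrt{\frac{w\log w}L}\in[2,2\log w].$$
For a polynomial $f$ of degree at most $2T$, hypercontractivity gives $\mathbb Ef^4\le\Lambda(\mathbb Ef^2)^2$. If $f\ge0$, Hölder's inequality then gives $\mathbb Ef^2\le\Lambda(\mathbb Ef)^2$. So, for nonzero $f\ge0$, hypercontractivity and Paley–Zygmund yield
$$\|f\|_{10}\le\Lambda\,\mathbb Ef,\qquad\mathbb P\big(f>\tfrac12\mathbb Ef\big)\ge\frac1{4\Lambda}. \tag{10}$$

Let $X_k$ and $P_k$ be the conditional expectations of $\min\{F,1\}$ and $\mathbf 1_{\{F>1\}}$ given the first $kT$ layers. Let $\tau$ be the first $k$ with $X_k\le w^{0.6}P_k^{0.9}$, or $N$ if there is no such $k<N$.

**Claim.** For $k<\tau$, the conditional mean of $X_{k+1}^p$ given the first $kT$ layers is at least $(1+\beta)X_k^p$, where $\beta=cp^2T/w$.

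Condition on those layers. Let $\omega$ denote the next $T$ layers, and $\zeta$ all remaining randomness. For fixed $\zeta$, $F$ is a nonnegative polynomial of degree at most $2T$ in $\omega$.

**Step 1: Approximation by an energy.** Put $\bar F(\zeta)=\mathbb E_\omega F$ and
$$H(\omega)=\mathbb E_\zeta\big[F\,\mathbf 1_{\{\bar F\le2\}}\big].$$
The indicator does not depend on $\omega$, so $H$ is an energy of length $T$. By (10) and Hölder's inequality,
$$\mathbb E|H-X_{k+1}|\le\mathbb E[F;\,F>1,\bar F\le2]+\mathbb P(\bar F>2)\le2\Lambda P_k^{0.9}+4\Lambda P_k\le6w^{-0.59}X_k .$$
Write $Y=X_{k+1}/X_k=1+h+g$, where $h=(H-\mathbb EH)/X_k$. Then $\mathbb E|g|\le12w^{-0.59}$ and $\mathbb EH\ge X_k/2$. Since $w^{-128/T}$ is bounded below by an absolute constant, Theorem 2.4 gives
$$\sigma^2:=\mathbb Eh^2\ge\sigma_0^2:=cT/w .$$

**Step 2: The error cannot cancel the fluctuation.** Let
$$\Omega=\big\{\sigma/2\le|h|\le2\sqrt\Lambda\,\sigma,\ \ |g|\le\sigma/4\big\}.$$
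Each of the three ways in which $\Omega$ can fail contributes at most $\sigma^2/4$ to $\mathbb Eh^2$.

* For $|h|<\sigma/2$ this is immediate.
* For $|h|>2\sqrt\Lambda\sigma$ it follows from $\mathbb Eh^4\le\Lambda\sigma^4$.
* For $|g|>\sigma/4$, Markov's inequality bounds the probability by $48w^{-0.59}/\sigma_0\le1/(16\Lambda)$. Now use Cauchy–Schwarz and the same fourth moment bound.

Thus $\mathbb E[h^2;\Omega]\ge\sigma^2/4$. On $\Omega$ we have $|Y-1|\ge|h|\sigma_0/(2\sigma)$, and this lower bound is at most $\sqrt\Lambda\sigma_0\le1/p$. Therefore
$$\mathbb E\min\{(Y-1)^2,p^{-2}\}\ge\sigma_0^2/16 .$$
The second derivative of $t^p$ is at least $p^2/(2e)$ on $|t-1|\le1/p$. With convexity, this gives
$$t^p\ge1+p(t-1)+\tfrac{p^2}{11}\min\{(t-1)^2,p^{-2}\}\qquad(t\ge0).$$
Since $\mathbb EY=1$, the claim follows.

**Step 3: Stopping.** By the claim, $(1+\beta)^{-k}X_k^p$ stopped at $\tau$ is a submartingale. We have $0\le X_k\le1$ and $\mathbb EP_\tau=P_0\le w^{-0.9}$. Hence
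$$X_0^p\le(1+\beta)^{-N}+w^{0.6}\,\mathbb EP_\tau^{0.9}\le(1+\beta)^{-N}+w^{-0.21}.$$
Finally, $\beta\le1$ and $\beta N\ge c\log w$. So $X_0^p\le2w^{-c}$, which gives $X_0\le2\exp(-c\sqrt{L\log w/w})$. ∎

### Proof of Theorem 3.2

Condition as in Lemma 2.1, and write $D_s=K_0(s,s)\le\rho_{\max}$. Let $a\ge0$ be the smallest number with
$$\sum_s\mathbb P(D_s>a)\le nw^{-0.95}.$$
If $a=0$, then $\mathbb E\bar\rho\le w^{-0.95}$, because $\bar\rho$ is at most the fraction of nonzero $D_s$.

Suppose $a>0$. Minimality gives $\sum_s\mathbb P(D_s\ge a)\ge nw^{-0.95}\ge w^{0.05}$. By independence, $\rho_{\max}\ge a$ except with probability $e^{-w^{0.05}}$. When $\rho_{\max}\ge a$,
$$\bar\rho(K_0)\le\frac1n\sum_s\min\{D_s/a,1\}.$$
All but a fraction $w^{-0.05}$ of the indices satisfy $\mathbb P(D_s>a)\le w^{-0.9}$. For such an index, $D_s/a$ is a sum of two nonnegative energies, and Lemma 3.1 applies to each. Consequently,
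$$\mathbb E\bar\rho(K_0)\le e^{-w^{0.05}}+w^{-0.05}+2Ce^{-c\Delta(\lfloor d/2\rfloor)}.$$
As $\Delta(d)\le\log w$, both cases give the stated bound after adjusting the constants. The bound is uniform in the conditioning, so it holds unconditionally. ∎

### Proof of Corollary 3.3

Given the gates and weights, $e_0$ has covariance $I$. Using $(1-u)^{2t}\ge1-2tu$,
$$\mathbb E\|e_t\|^2\ge\mathbb E\operatorname{tr}(I-\alpha K_0)^{2t}\ge n\big(1-4t\,\mathbb E\bar\rho(K_0)\big).$$
Apply Theorem 3.2. ∎

### Proof of Theorem 3.4

**The weights.** Define $M\in\mathbb R^{w\times w}$ by $(Mz)_i=z_{2i-1}-z_{2i}$ for $i\le w/2$, and $(Mz)_i=0$ otherwise. Set
$$\Theta_0(2)=M^\top,\qquad\Theta_0(3)=0,\qquad\Theta_0(4)=M,$$
and let all other weights equal $1$. Only the term $l=3$ of (2) survives.

Discarding the last $w/2$ coordinates, which vanish, we have $z_s(2)=u_s$ and $\delta_s(3)=a_su_s'$, where
$$u_s=G_s(2)\odot MG_s(1),\qquad u_s'=G_s(3)\odot MG_s(4),\qquad a_s=\prod_{l=5}^{d-1}\|G_s(l)\|_1 .$$
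All coordinates of the $u_s$ and $u_s'$ are independent and symmetric, take values in $\{0,\pm1\}$, and have variance $\frac14$. With $\phi_s=\frac8w\,u_s\otimes u_s'$,
$$K_0(s,s')=(w/8)^2\,a_sa_{s'}\langle\phi_s,\phi_{s'}\rangle .$$

**The $\phi_s$ are nearly orthonormal.** By Hoeffding's inequality, $\max_s\big|\|\phi_s\|^2-1\big|\to0$ in probability.

Let $Z$ be the off-diagonal part of their Gram matrix, and expand $\mathbb E\operatorname{tr}Z^4$ over closed walks. We have $\mathbb E\phi_s\phi_s^\top=(4/w^2)I$ in dimension $w^2/4$, so a walk on four distinct indices contributes $(4/w^2)^3$. By Hölder's inequality, each of the $O(n^3)$ other walks contributes at most $\mathbb EZ_{12}^4=O(w^{-4})$. Thus
$$\mathbb E\operatorname{tr}Z^4=O(n^4w^{-6}+n^3w^{-4})=o(1).$$
The Gram matrix of the $\phi_s$ therefore has condition number $1+o(1)$ with probability $1-o(1)$.

**The $a_s$ are comparable.** Except with probability $nd\,e^{-w/8}=o(1)$, every $\|G_s(l)\|_1$ is at least $w/4$. On this event,
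$$\log a_s=\sum_{l=5}^{d-1}\log\max\{\|G_s(l)\|_1,w/4\}.$$
The right side depends on at most $dw$ gates, and changing one gate changes it by at most $4/w$. By McDiarmid's inequality, it lies within $t=4\sqrt{d\log w/w}$ of its mean except with probability $2w^{-2}$.

The mean does not depend on $s$. A union bound gives $\max_sa_s^2/\min_sa_s^2\le e^{4t}$ with probability $1-o(1)$. Hence $\kappa(K_0)\le(1+o(1))e^{4t}$. ∎
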